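\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\tr{\mathrm{tr}}
\def\eff{\mathrm{eff}}

\title{Sharp Efficiency Bounds for Sequential Senn Designs in Dose-Escalation Studies with Linear Dose-Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}

In a dose-escalation study, the decision to proceed to a higher dose rests on the comparison of the latest dose with the placebo. Senn designs split each cohort equally between these two treatments, and they minimize the variance of this comparison when the dose effects are unrelated parameters. Under a dose-response model, they can be improved by planning ahead and by returning to lower doses. We determine exactly how large the improvement can be. We consider approximate designs with free cohort sizes, fixed cohort effects, uncorrelated errors of equal variance, and any dose-response model that is linear in its parameters. The criterion is the largest of the latest variances. If each cohort of a Senn design is made just large enough to meet a common variance target, then its efficiency among designs with one active dose per cohort is at least $0.8408\ldots$ under least squares, and at least $3/4$ under any normal prior with normal errors. Among all dose-escalation designs, it is at least $0.2437\ldots$ in both cases. These constants do not depend on the model, its dimension or the number of doses, and each is the best possible. For proper normal priors, a modified design that also requires no planning has efficiency at least $e/9=0.3020\ldots$ among all designs.
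\bigskip

\emph{Keywords:} dose-escalation studies; approximate designs; latest variance; dose-response models; efficiency bounds

\section{Introduction}

When a drug is first given to humans, its doses are released one at a time, and the study may end after any of them. \cite{Bailey09} treated such studies as block experiments in which the $k$-th cohort may receive only the placebo and the $k$ lowest doses. Numerical methods for this setting were developed by \cite{HainesClark} and \cite{Duarte}.

\cite{Senn09} pointed out that the variance which matters for the decision to continue is that of the latest dose against the placebo, computed from the data available at the time. \cite{RosaHarman} proved that, for equal cohort sizes, all these \emph{latest variances} are minimized simultaneously by the \emph{Senn design}, which divides each cohort equally between the placebo and the latest dose. Following Senn, they stressed that this design is non-anticipatory: it spends nothing on stages that may never take place.

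This optimality result uses a separate parameter for every dose, so that the early cohorts say nothing about the later doses. Under a dose-response model they do. An experimenter can then enlarge an early cohort for the sake of doses to come, or compare the latest dose with lower doses as well as with the placebo. The best design depends on the model and on the whole list of planned doses, and the Senn design is in general no longer optimal (Example \ref{exQuad}). One might expect its loss to grow with the number of parameters or of doses.
\bigskip

We show that, for models linear in their parameters, it does not. Choose each cohort size as the smallest one that brings the latest variance down to a common target. The efficiency of the resulting approximate design, with respect to the largest latest variance, is bounded below by an absolute constant. We find the best constant in each of the four cases of Table \ref{tblMain}. The competing designs may know in advance which doses will be used and where the study will stop. We also give a non-anticipatory design that returns to lower doses and, for proper normal priors, has a strictly better guarantee among all designs.

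\begin{table}[h]
\centering
\begin{tabular}{l|cc}
competing designs & least squares & any normal prior \\ \hline
one active dose per cohort & $0.8408\ldots$ & $3/4$ \\
all dose-escalation designs & $0.2437\ldots$ & $0.2437\ldots$
\end{tabular}
\caption{Infimum of the efficiency of the sequential Senn design over all linear dose-response models (Theorems \ref{tTwo}--\ref{tAll}).}
\label{tblMain}
\end{table}

Observing where the prediction variance is large is an old idea in design \citep{Wynn} and in selective sampling \citep{CGO}. The closest work to ours in method is that of \cite{MMO} on streaming ellipsoids. Their update rule is our recursion \eqref{eSenn}. They analyse it with the trace-minus-log-determinant potential that we also use, evaluated against a \emph{fixed} enclosing ellipsoid, and obtain an approximation factor that depends on the dimension and the aspect ratio. Here the second ellipsoid belongs to the competing design and grows with it. The main task is to find the exact amount by which one of its subjects can raise the potential, particularly when cohort effects must be eliminated. \cite{ESF} obtained competitive ratios for a different online design problem, with a budget and a final trace criterion; their bounds depend on the range of the data. We are not aware of an earlier model-free efficiency bound for the latest variance.

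\subsection{Notation}

We write $a_+=\max(a,0)$, and $\preceq$ is the Loewner order. For a non-negative definite matrix $M$ and a vector $x\neq0$, let
$$\pi(M,x)=\min\{u^TMu : u^Tx=1\}.$$
This equals $1/(x^TM^-x)$ if $x$ is in the column space of $M$, and zero otherwise. Clearly, $\pi(M+wxx^T,x)=\pi(M,x)+w$ for $w\geq0$.

\section{The Model}

The treatments are the placebo ($i=0$) and $n$ increasing doses ($i=1,\ldots,n$). The response of subject $j$, who belongs to cohort $c(j)$ and receives treatment $i(j)$, is
\begin{equation}\label{eModel}
Y_j=\theta_{c(j)}+x_{i(j)}^T\beta+\varepsilon_j .
\end{equation}
The cohort effects $\theta_c$ are fixed and unknown, and the errors are uncorrelated, with mean zero and a common variance, which we take to be one. We set $x_0=0$, so that $x_i^T\beta$ is the effect of dose $i$ relative to the placebo. The known non-zero vectors $x_1,\ldots,x_n\in\mathbb{R}^d$ are arbitrary. Polynomial and spline models on any set of doses are included, and linearly independent $x_1,\ldots,x_n$ give the model of \cite{Bailey09}.

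The study has $n$ stages. A \emph{design} $\xi$ specifies for each stage $k$ a finite, possibly empty, list of cohorts that use only the treatments $0,\ldots,k$. Designs are approximate: a cohort is a vector $a=(a_0,\ldots,a_k)$ of non-negative real numbers of subjects. Its size is $m=\sum_i a_i$, and its information matrix for $\beta$ is
$$C(a)=\sum_i a_i(x_i-\bar x_a)(x_i-\bar x_a)^T,\qquad \bar x_a=\frac1m\sum_i a_ix_i ,$$
with $C(0)=0$. The total number of subjects is $N(\xi)$. We call $\xi$ a \emph{two-arm design} if each of its cohorts contains at most one dose besides the placebo. That dose need not be the latest one, and the split need not be equal.

Let $B\succeq0$, and let $M_k(\xi)$ be $B$ plus the sum of $C(a)$ over the cohorts of the first $k$ stages. The latest variances and our criterion are
$$V_k(\xi)=1/\pi(M_k(\xi),x_k),\qquad V(\xi)=\max_{1\leq k\leq n}V_k(\xi).$$
If $B=0$, then $V_k$ is the variance of the least-squares estimator of $x_k^T\beta$ after stage $k$. If the errors are normal, $\beta$ has a normal prior with precision matrix $B$, and the cohort effects have flat priors, then $V_k$ is the posterior variance. This covers Gaussian process priors for the dose-response curve.
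\bigskip

Fix a target $v>0$ and put $M_0=B$,
\begin{equation}\label{eSenn}
w_k=\big(1/v-\pi(M_{k-1},x_k)\big)_+,\qquad M_k=M_{k-1}+w_kx_kx_k^T .
\end{equation}
The \emph{sequential Senn design} $\sigma$ has one cohort in stage $k$, with $2w_k$ subjects on the placebo and $2w_k$ on dose $k$. Then $M_k(\sigma)=M_k$ and $V(\sigma)\leq v$. The design is \emph{non-anticipatory}, in that its $k$-th stage does not depend on $n$ or on $x_{k+1},\ldots,x_n$. We assume that $N(\sigma)>0$, i.e., that the prior alone does not meet the target; then $V(\sigma)=v$.

The \emph{efficiency} of a design $\zeta$ with $N(\zeta)>0$ and $V(\zeta)<\infty$ is
$$\eff(\zeta)=\inf\{V(\xi):N(\xi)\leq N(\zeta)\}\,/\,V(\zeta),$$
and $\eff_2(\zeta)$ is defined in the same way with $\xi$ restricted to two-arm designs. For $B=0$, the efficiency is also the smallest sample size with which $V(\zeta)$ can be achieved in the given class, divided by $N(\zeta)$.

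\begin{example}\label{exQuad}
Let $B=0$ and $v=1$. For linearly independent $x_k$, all $w_k$ equal one, so $\sigma$ is the usual Senn design and $N(\sigma)=4n$. For the straight line $x_k=k$, we get $w_k=(2k-1)/k^2$ and $N(\sigma)\sim8\log n$.

For the quadratic model $x_k=(k,k^2)^T$ with $n=3$, the cohort sizes of $\sigma$ are $4$, $4$ and $68/18$. A third cohort of size $68/19$ suffices if half of it receives dose 3, a quarter dose 1 and a quarter the placebo. Hence $\sigma$ is not optimal.
\end{example}

\section{Two-Arm Designs}

\subsection{Least Squares}

Within the two-arm class, a competitor can gain only by investing early in doses that will help later. Let $\rho_0=1.4296\ldots$ be the root of $4\log\rho=\rho$ in $(1,2)$, and let
$$\gamma_0=\frac{4(\rho_0-1)}{\rho_0^2}=0.8408\ldots$$

\begin{theorem}\label{tTwo}
If $B=0$, then $\eff_2(\sigma)\geq\gamma_0$ in every model \eqref{eModel}. The constant $\gamma_0$ cannot be increased.
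\end{theorem}

All theorems are proved in the appendix. By Theorem \ref{tTwo}, $\sigma$ needs less than $19\%$ more subjects than any two-arm design that meets the same target. The first $k$ stages of $\sigma$ form the sequential Senn design for $x_1,\ldots,x_k$. Therefore this bound, like those below, holds at every possible stopping stage, even against a competitor tailored to that stage.

\subsection{Prior Information}

With a prior, the variances are no longer inversely proportional to the sample size, and the constant changes.

\begin{theorem}\label{tPrior}
For every $B\succeq0$ and every model \eqref{eModel}, $\eff_2(\sigma)\geq3/4$. The constant $3/4$ cannot be increased.
\end{theorem}

\subsection{Interpretation for Studies without Cohort Effects}

Suppose instead that $Y_j=x_{i(j)}^T\beta+\varepsilon_j$, where an intercept may be one of the regressors, and that $V_k$ refers to the mean response at dose $k$. A subject given dose $i$ then contributes $x_ix_i^T$, exactly as a balanced two-arm cohort of size four does in model \eqref{eModel}. Unbalanced two-arm cohorts contribute less. Theorems \ref{tTwo} and \ref{tPrior} therefore have the following equivalent form.

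\begin{corollary}
In any linear model without cohort effects, giving dose $k$ to $w_k$ subjects in stage $k$ has efficiency at least $\gamma_0$ among all dose-escalation designs if $B=0$, and at least $3/4$ for general $B$. Neither constant can be increased.
\end{corollary}

\section{General Designs}

\subsection{Senn Designs}

A general competitor can place many doses in one cohort, as \cite{Bailey09} recommends, and so recover most of what $\sigma$ spends on the cohort effects. This suggests a worst-case efficiency of $1/4$. The true value is slightly lower, because the competitor can also plan ahead. It is well above $\gamma_0/4=0.2102\ldots$, because the two advantages cannot be fully used together.

Let $\rho_1$ be the root in $(1.92,1.93)$ of
\begin{equation}\label{eRho}
(\rho-1-\log\rho)(4\log\rho-\rho)=2\rho(2-\rho)\log\rho .
\end{equation}
On this interval the left side increases, the right side decreases, and their difference changes sign. Put
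$$\gamma_1=\frac{16(\rho_1-1)\log\rho_1}{\rho_1(4\log\rho_1+\rho_1)^2}=0.2437\ldots$$

\begin{theorem}\label{tAll}
For every $B\succeq0$ and every model \eqref{eModel}, $\eff(\sigma)\geq\gamma_1$. The constant $\gamma_1$ cannot be increased, even if only $B=0$, or only positive definite $B$, is allowed.
\end{theorem}

\subsection{Backfilled Senn Designs}

A better guarantee is possible without planning ahead. Let $B$ be positive definite. In stage $k$, given the current information matrix $M_{k-1}$, choose $w\geq0$ and a cohort $a=(a_0,\ldots,a_k)$ that minimize
\begin{equation}\label{eBack}
v\Big(w+\frac12\sum_i a_i\Big)-\log\det\big(M_{k-1}+wx_kx_k^T+C(a)\big).
\end{equation}
This function is continuous and tends to infinity with $(w,a)$, so a minimizer exists. Run the cohort $a$, and a cohort of size $4w$ split equally between the placebo and dose $k$. We call the result a \emph{backfilled Senn design}. It is non-anticipatory.

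\begin{theorem}\label{tBack}
Let $B$ be positive definite and let $\zeta$ be a backfilled Senn design with $N(\zeta)>0$ in a model \eqref{eModel}. Then $V(\zeta)\leq v$ and $\eff(\zeta)\geq e/9=0.3020\ldots$
\end{theorem}

\section{Discussion}

The results separate two features of Senn designs. The refusal to anticipate costs little in any linear model: within the two-arm class, the efficiency is at least $84\%$, or $75\%$ with a prior. Using a single dose per cohort can cost more, but the two features together never increase the least-squares sample size by a factor above $1/\gamma_1<4.102$.

The extremal models are built for the purpose and do not resemble usual dose-response curves, so the constants are guarantees rather than typical values. They concern approximate designs and a target common to all stages. We do not claim that $e/9$ is sharp, and the best guarantee attainable by a non-anticipatory design remains open.

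\section*{Appendix}

Multiplying $B$ and all cohorts by $v$ divides all variances by $v$, so we assume $v=1$. Let $f(b)=b-1-\log b\geq0$. Any two positive definite $d\times d$ matrices can be written, for some basis $z_1,\ldots,z_d$, as
\begin{equation}\label{eDiag}
M=\sum_i z_iz_i^T,\qquad S=\sum_i b_i^{-1}z_iz_i^T .
\end{equation}
We use the potential
$$K(M,S)=\tr(S^{-1}M)-\log\det(S^{-1}M)-d=\sum_i f(b_i)\geq0 .$$
Below, $M$ belongs to our design and $S$ to the competitor.

\begin{lemma}\label{lBasic}
Let $M$ and $S$ be positive definite, $D\succeq0$, $y\neq0$ and $\alpha,w\geq0$.
\begin{itemize}
\item[(i)] $K(M,S+D)-K(M,S)\leq\tr(M^{-1}D)/4$.
\item[(ii)] Put $r=\pi(S,y)$, $r'=r+\alpha$, $\Delta=1/r-1/r'$ and $u=rS^{-1}y$. Then $u^Ty=1$, $(S+\alpha yy^T)^{-1}y=u/r'$, and
$$K(M,S+\alpha yy^T)-K(M,S)=\log(r'/r)-\Delta\,u^TMu .$$
\item[(iii)] $K(M+wxx^T,S)-K(M,S)=w\,x^TS^{-1}x-\log(1+w\,x^TM^{-1}x)$.
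\end{itemize}
\end{lemma}

\begin{proof}
At every positive definite $S$, the gradient of $K$ in $S$ is
$$S^{-1}-S^{-1}MS^{-1}=\tfrac14M^{-1}-(S^{-1}-\tfrac12M^{-1})M(S^{-1}-\tfrac12M^{-1})\preceq\tfrac14M^{-1},$$
which gives (i). Parts (ii) and (iii) follow from $(S+\alpha yy^T)^{-1}=S^{-1}-\Delta uu^T$ and the determinant formula for a rank-one update.
\end{proof}

The next lemma handles one stage of a two-arm competitor.

\begin{lemma}\label{lTwo}
Let $1<\rho\leq\rho_0$, let $M,S$ be positive definite, and let $w=(1-\pi(M,x))_+$. If $\alpha\geq0$ and $\pi(S,x)+\alpha\geq\rho$, then
$$(1-1/\rho)w+K(M+wxx^T,S+\alpha xx^T)-K(M,S)\leq\alpha/4 .$$
\end{lemma}

\begin{proof}
Put $p=\pi(M,x)$, $q=\pi(S,x)$ and $q'=q+\alpha$. By Lemma \ref{lBasic}(ii),(iii) and $u^TMu\geq p$, it suffices to show that
$$G=(1-1/\rho)w+f\Big(\frac{p+w}{q'}\Big)-f\Big(\frac pq\Big)-\frac{q'-q}4\leq0 .$$
Since $p+w\geq1$, we have $\partial G/\partial q'=1/q'-(p+w)/q'^2-1/4\leq0$. If $p\geq1$, the value of $G$ at $q'=q$ is zero. If $p<1$ and $q\geq\rho$, that value is $(1-1/\rho+1/q)(1-p)+\log p\leq0$.

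In the remaining case $p<1$, $q<\rho$, we may take $q'=\rho$. Replace $(p,q,w)$ by $(\lambda p,\lambda q,1-\lambda p)$, where $0<\lambda\leq\min(1/p,\rho/q)$. Then $G$ is affine in $\lambda$. It is non-positive at the right endpoint by the previous cases, and it tends to $\log\rho-\rho/4-f(p/q)\leq0$ as $\lambda\to0$. Hence $G\leq0$ at $\lambda=1$.
\end{proof}

In Lemmas \ref{lScalar} and \ref{lGeneral}, let $\rho=\rho_1$, $\ell=\log\rho$, and
$$\mu=\frac{4\ell+\rho}{4\sqrt{\rho\ell}},\qquad \nu=\frac{4\ell-\rho}{4\sqrt{\rho\ell}},\qquad \eta=\frac\nu\mu .$$
Then $\mu^2-\nu^2=1$ and $(\mu+\nu)^2=4\ell/\rho$. From $1.92<\rho<1.93$ we obtain $0.652<\ell<0.658$, $0<\eta<0.16$ and $\rho\mu^2=\rho/(1-\eta^2)<2$. We also use $1-1/\rho\leq\rho/4$.

\begin{lemma}\label{lScalar}
Let $0<\delta<1$ and $Z\geq\mu+\delta\nu$. Put $p=(1-\delta^2)/Z^2$ and $g(r)=1/r-p/r^2-Z^2/4$.
\begin{itemize}
\item[(i)] If $Z^2\geq2$, then $\int_0^\infty g_+\leq f(p)$.
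\item[(ii)] If $Z^2\leq2$, then
$$E(Z):=\int_0^\rho g_+-f(p)\leq-1.6\,\frac{(Z-\mu)^2-\delta^2\nu^2}{Z^2}.$$
\end{itemize}
\end{lemma}

\begin{proof}
The function $g$ is positive exactly between $r_\pm=2(1\pm\delta)/Z^2$, and $\int_0^\infty g_+=\log\frac{1+\delta}{1-\delta}-2\delta$. If $Z^2\geq2$, then $f(p)\geq f((1-\delta^2)/2)$, so
$$\int_0^\infty g_+-f(p)\leq\Big\{2\log(1+\delta)-2\delta+\frac{\delta^2}2\Big\}+\frac12-\log2<0,$$
because the term in braces vanishes at zero and decreases on $[0,1]$. This proves (i).

For (ii), first let $Z=Z_*:=\mu(1+\eta\delta)$; we show that $E(Z_*)\leq0$. Since $(1+\eta\delta)^2\leq1+\delta$, we have $r_+\geq2/\mu^2>\rho$. As $\delta$ runs from $0$ to $1$, $r_-$ decreases from $2/\mu^2$ to $0$, and so equals $\rho$ at some $\delta_0$. For $\delta\leq\delta_0$, $E(Z_*)=-f(p)\leq0$. For $\delta\geq\delta_0$, integration from $r_-$ to $\rho$ gives $E(Z_*)=F(\delta)$, where
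$$F(\delta)=1+\ell-\Big(1-\frac1\rho\Big)\frac{1-\delta^2}{\mu^2(1+\eta\delta)^2}-\frac{\rho\mu^2(1+\eta\delta)^2}4+\log\frac{1+\delta}2-\delta .$$
We have $F(\delta_0)\leq0$ and $F(1)=0$. With $c_1=2(1-1/\rho)/\mu^2$ and $c_2=\rho\mu^2/2$,
$$(1+\delta)(1+\eta\delta)^3F'(\delta)=c_1(\delta+\eta)(1+\delta)-c_2\eta(1+\delta)(1+\eta\delta)^4-\delta(1+\eta\delta)^3 .$$
Since $c_1<c_2<1$, all coefficients of this polynomial other than that of $\delta^2$ are negative. By Descartes' rule, it has at most two positive roots. It is negative at $0$ and for large $\delta$, whereas
$$F'(1)=\frac{\rho-1}{2\ell}-\Big(\ell-\frac\rho4\Big)-\frac12>0.699-0.178-0.5>0 .$$
Thus $F$ first decreases and then increases on $[0,1]$, and $F\leq0$ on $[\delta_0,1]$.

Now fix $\delta$ and vary $Z$. The substitution $s=Z^2r/4$ gives
$$\int_0^\rho g_+=\int_0^{\rho Z^2/4}\Big(\frac1s-\frac{1-\delta^2}{4s^2}-1\Big)_+ds,$$
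whence
$$E'(Z)=-\frac2Z\min\Big\{1-p,\ \frac{\rho Z^2}4-\Big(1-\frac1\rho\Big)p\Big\}.$$
As $p\leq Z^{-2}$ and $\rho<2$, both entries of the minimum are at least $\rho(1-Z^{-2})/2$. Therefore, for $Z_*\leq z\leq Z\leq\sqrt2$,
$$E'(z)\leq-\rho(1+1/z)(z-1)/z^2\leq-3.2\,(z-\mu)/Z^2 .$$
Integrating from $Z_*$ to $Z$ proves (ii).
\end{proof}

In a general cohort, the latest dose is compared with a mixture $\bar x$ of earlier treatments. The next lemma covers this case.

\begin{lemma}\label{lGeneral}
Let $M$ be positive definite, $S\succeq M$ and $w=(1-\pi(M,x))_+$. Let $S'=S+\alpha(x-\bar x)(x-\bar x)^T$, where $\alpha\geq0$, and suppose that $X:=x^TS'^{-1}x\leq1/\rho$. Put $t^2=\bar x^TM^{-1}\bar x$ and $U=\mu+\sqrt{\nu^2+t^2}$. Then
$$\Gamma:=(1-1/\rho)w+K(M+wxx^T,S')-K(M,S)\leq\alpha U^2/4 .$$
\end{lemma}

\begin{proof}
Norms and orthogonality refer to the inner product given by $M^{-1}$. By Lemma \ref{lBasic}(iii),
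\begin{equation}\label{eGamma}
\Gamma=\big\{(1-1/\rho+X)w+\log(1-w)\big\}+K(M,S')-K(M,S).
\end{equation}
The term in braces is non-positive and non-increasing in $w$. If $R:=\|x-\bar x\|\leq U$, the claim follows from Lemma \ref{lBasic}(i). Assume $R>U$.

\emph{Step 1: parametrization.} Write $x=y+x_\perp$, where $y=\chi(x-\bar x)/R$ is the orthogonal projection of $x$ on $x-\bar x$. Put $\tau=\|x_\perp\|$ and $s=R-\chi$. Then $t^2=s^2+\tau^2$, and $\chi+s>U\geq\mu+|s|$ gives $\chi>1$. Define $\delta\in(0,1)$ and $Z$ by $U=R\sqrt{1-\delta^2}$ and $Z=\chi\sqrt{1-\delta^2}$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eZ}
Z=\mu+\sqrt{\nu^2+\tau^2+s^2}-s\sqrt{1-\delta^2}\geq\mu+\delta\sqrt{\nu^2+\tau^2}.
\end{equation}
Take $p$, $g$ and $E$ from Lemma \ref{lScalar}, and note that $p=\chi^{-2}=\pi(M,y)$ and $w\geq1-p>0$. With $\omega=\delta^2/Z^2=Z^{-2}-p$, we have
\begin{equation}\label{eOmega}
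\omega\leq1-p,\qquad g(r)\leq\omega/r^2\quad\text{for all }r>0 .
\end{equation}

\emph{Step 2: reduction to an integral.} We have $S'=S+\alpha'yy^T$, where $\alpha'=\alpha R^2/\chi^2$ and $\alpha'Z^2=\alpha U^2$. Apply Lemma \ref{lBasic}(ii) to this update and write $u^TMu=p+h$, with $h\geq0$. Bessel's inequality for the vector $Mu$ gives $(u^Tx_\perp)^2\leq h\tau^2$. Since $S'\succeq M$,
\begin{equation}\label{eX}
X=\frac{1+2u^Tx_\perp}{r'}+x_\perp^TS'^{-1}x_\perp\leq\frac1{r'}+\frac{2\tau\sqrt h}{r'}+\tau^2 .
\end{equation}
Replacing $w$ by $1-p$ in the braces of \eqref{eGamma} and using \eqref{eOmega}, we get
\begin{equation}\label{eMain}
\Gamma-\frac{\alpha U^2}4\leq\int_r^{r'}g_+-f(p)-\omega\Big(\frac1\rho-X\Big)-h\Delta .
\end{equation}

\emph{Step 3: the right side of \eqref{eMain} is non-positive.} Its last two terms are non-positive, so if $Z^2\geq2$, Lemma \ref{lScalar}(i) suffices. If $\Delta\leq(1-p)/2$, the integral is at most $\omega\Delta\leq(1-p)^2/2\leq f(p)$. We may therefore assume $Z^2<2$ and $\Delta>\omega/2$. Lemma \ref{lScalar}(ii) and \eqref{eZ} give $E(Z)\leq-1.6\,\omega\tau^2$, which settles the case $r'\leq\rho$.

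If $r'>\rho$, then $\int_\rho^{r'}g_+\leq\omega(1/\rho-1/r')$. By \eqref{eX}, the right side of \eqref{eMain} is at most
\begin{align*}
E(Z)+\omega\Big(X-\frac1{r'}\Big)-h\Delta
&\leq E(Z)+\omega\tau^2+\frac{2\omega\tau\sqrt h}\rho-h\Delta\\
&\leq E(Z)+\omega\tau^2\Big(1+\frac{\omega}{\rho^2\Delta}\Big).
\end{align*}
This is non-positive, because $1+\omega/(\rho^2\Delta)<1+2/\rho^2<1.6$.
\end{proof}

We now sum over the stages.

\begin{lemma}\label{lSum}
Let $B\succeq0$, and let $\xi$ be a design with $V(\xi)\leq1/\rho$.
\begin{itemize}
\item[(i)] If $\xi$ is a two-arm design and $1<\rho\leq\rho_0$, then $N(\sigma)\leq\frac{\rho}{4(\rho-1)}N(\xi)$.
\item[(ii)] If $\rho=\rho_1$, then $N(\sigma)\leq N(\xi)/(\rho_1\gamma_1)$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $B$ is positive definite. Indeed, replacing $B$ by $B+\epsilon I$ does not increase $V(\xi)$, and the weights \eqref{eSenn} converge as $\epsilon\to0$. The latter follows by induction on $k$: if the earlier weights converge, the perturbed matrix tends to $M_{k-1}$ and dominates $(1-o(1))M_{k-1}$, while $\pi(\cdot,x_k)$ is upper semicontinuous, monotone and homogeneous.

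(i) A two-arm cohort of size $m$ with dose $i$ has information matrix at most $mx_ix_i^T/4$. Let $4\alpha_i$ be the total size of the cohorts of $\xi$ that contain dose $i$, and let $S_k=B+\sum_{i\leq k}\alpha_ix_ix_i^T$. Then $S_k\succeq M_k(\xi)$, so $\pi(S_k,x_k)\geq\rho$. Sum Lemma \ref{lTwo} over $k$. Since $K(B,B)=0$ and $K\geq0$, we obtain $(1-1/\rho)\sum_kw_k\leq\sum_k\alpha_k/4\leq N(\xi)/16$. As $N(\sigma)=4\sum_kw_k$, this is (i).

(ii) Merging the cohorts of one stage cannot decrease the information matrix, so let stage $k$ consist of one cohort $a$, of size $m_k$. We construct matrices $S_k\succeq M_k(\xi)$, with $S_0=B$, such that
\begin{equation}\label{eStep}
(1-1/\rho)w_k+K(M_k,S_k)-K(M_{k-1},S_{k-1})\leq\mu^2m_k/4 .
\end{equation}
Write the pair $(M_{k-1},S_{k-1})$ as in \eqref{eDiag} and replace each $b_i$ by $\min(b_i,1)$. This does not increase $K$, and it yields a matrix $\tilde S$ that dominates both $S_{k-1}$ and $M_{k-1}$. Set $S_k=\tilde S+C(a)$.

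Let $m'=\sum_{i<k}a_i$, $\bar x=\sum_{i<k}a_ix_i/m'$ and $\alpha=a_km'/m_k$, with $\bar x=0$ and $\alpha=0$ if $m'=0$. Then
$$C(a)=D+\alpha(x_k-\bar x)(x_k-\bar x)^T,\qquad D=\sum_{i<k}a_i(x_i-\bar x)(x_i-\bar x)^T .$$
Put $t^2=\bar x^TM_{k-1}^{-1}\bar x$. Because $x_i^TM_{k-1}^{-1}x_i\leq1$ for $i<k$, we have $\tr(M_{k-1}^{-1}D)\leq m'(1-t^2)$. Apply Lemma \ref{lBasic}(i) to $D$, and then Lemma \ref{lGeneral} with $S=\tilde S+D$. Four times the left side of \eqref{eStep} is at most
$$m'(1-t^2)+\alpha\big(\mu+\sqrt{\nu^2+t^2}\big)^2\leq m'(1-t^2)+a_k\mu^2+m'(\nu^2+t^2)=\mu^2m_k,$$
by the Cauchy-Schwarz inequality. This proves \eqref{eStep}. Summation gives $N(\sigma)\leq\rho\mu^2N(\xi)/(\rho-1)=N(\xi)/(\rho\gamma_1)$.
\end{proof}

\begin{proof}[Proof of the bounds in Theorems \ref{tTwo}--\ref{tAll}]
Let $\xi$ belong to the relevant class, with $N(\xi)\leq N(\sigma)$ and $V=V(\xi)<\infty$. Let $\lambda\xi$ be $\xi$ with all cohorts multiplied by $\lambda>0$. If $B=0$ or $\lambda\leq1$, then $M_k(\lambda\xi)\succeq\lambda M_k(\xi)$, and so $V(\lambda\xi)\leq V/\lambda$.

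For Theorem \ref{tTwo}, apply Lemma \ref{lSum}(i) to $\lambda\xi$ with $\rho=\rho_0$ and $\lambda=\rho_0V$. It gives $N(\sigma)\leq VN(\xi)/\gamma_0$, so $V\geq\gamma_0$.

For Theorem \ref{tPrior}, suppose that $V<3/4$. Then $V\leq1/\rho$ for some $\rho\in(4/3,\rho_0]$, and Lemma \ref{lSum}(i) gives $N(\sigma)<N(\xi)$, a contradiction.

For Theorem \ref{tAll}, suppose that $V<\gamma_1$. Then $\lambda=\rho_1V<1$, and Lemma \ref{lSum}(ii) applied to $\lambda\xi$ gives $N(\sigma)\leq VN(\xi)/\gamma_1<N(\xi)$, a contradiction.
\end{proof}

\begin{proof}[Proof that the constants in Theorems \ref{tTwo}--\ref{tAll} cannot be increased]
We build a model dose by dose, in a space of sufficiently large dimension, together with a competitor whose latest variances are at most $v^*$. Let $M$ be the current information matrix of $\sigma$, and let $S$ be $v^*$ times that of the competitor. The two matrices always have the same column space, on which we write them as in \eqref{eDiag}. We call $b_i$ the \emph{ratio} of the direction $z_i$. Adding $cxx^T$ to $S$ by a balanced two-arm cohort takes $4c/v^*$ subjects. Fix $\rho\in(1,2)$ and put $b=\rho/2$. We use three operations.

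\emph{New direction.} Append a dose $x$ outside the column space. Its Senn weight is $w=1$. The competitor adds $xx^T$ to $S$, and $x$ becomes a direction with ratio $1$.

\emph{Reset.} Append the dose $z_i$, where $b_i\geq b$. Its Senn weight is $0$. The competitor adds $cz_iz_i^T$ to $S$, where $c=1/b-1/b_i$, which lowers the ratio to $b$.

\emph{Exchange.} Take directions $z_1,z_2$ with ratios $b$ and $h\in[1,2]$, and a small $\epsilon>0$. By the implicit function theorem, the equation $(b+w-\epsilon)(h+\epsilon)(1-w)=bh$ has a solution
$$w=\epsilon\,\frac{h-b}{h(1-b)}+O(\epsilon^2),$$
uniformly in $h$. Moreover, $w>\epsilon$, since the left side increases in $w$ near zero and is below $bh$ at $w=\epsilon$. As $b\leq1-w\leq h$, we can append a dose $x=s_1z_1+s_2z_2$ with
$$s_1^2+s_2^2=1/(1-w),\qquad bs_1^2+hs_2^2=1 .$$
Its Senn weight is $w$, while the competitor needs no subjects. In the plane of $z_1$ and $z_2$, the sum of the ratios increases by $w$ and their product is divided by $1-w$. Hence, in a new basis of this plane, the ratios are $b+w-\epsilon\in(b,1)$ and $h+\epsilon$. The coefficient $c$ needed to reset the first of them satisfies
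\begin{equation}\label{eExchange}
c=\epsilon\,\frac{1-1/h}{b(1-b)}+O(\epsilon^2),\qquad w=\epsilon+b^2c+O(\epsilon^2).
\end{equation}

Let first $B=0$ and $v^*=1$. Create $J+1$ directions and reset $J$ of them, which we call auxiliary. A \emph{round} starts by raising the ratio of the newest direction from $1$ to $\rho$ through $J$ exchanges with $\epsilon=(\rho-1)/J$, each with a different auxiliary direction. It then resets the auxiliary directions and creates a new direction. Rounds can be repeated indefinitely, so the initial cost is negligible, and it is enough to compare the costs of one round. By \eqref{eExchange}, as $J\to\infty$, the sum $L_J$ of the reset coefficients in a round tends to
$$L=\frac{f(\rho)}{b(1-b)}=\frac{4f(\rho)}{\rho(2-\rho)},$$
and the number of subjects that $\sigma$ uses in a round tends to
\begin{equation}\label{eRound}
4(\rho+b^2L)=\frac{\rho}{\rho-1}\,(4\log\rho+\rho L).
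\end{equation}

For Theorem \ref{tTwo}, take $\rho=\rho_0$. Then \eqref{eRound} equals $4(1+L)/\gamma_0$, while the two-arm competitor uses $4(1+L_J)$ subjects per round.

For Theorem \ref{tAll}, take $\rho=\rho_1$, and let the competitor perform the resets and create the new direction in a single cohort. To this end, append both $z_i$ and $-z_i$ for each auxiliary direction; neither design needs subjects at these stages. Then append the new dose $x$. If $c_i$ are the reset coefficients, the competitor's cohort has $c_i/2$ subjects on each of $\pm z_i$, and $L_J/(L_J-1)$ subjects on $x$. Its information matrix is $\sum_ic_iz_iz_i^T+xx^T$, as required, and its size is $L_J^2/(L_J-1)$. Equation \eqref{eRho} states that $L=8\ell/(4\ell-\rho)$, which exceeds one. The limiting costs per round of the competitor and of $\sigma$ are therefore
$$\frac{64\ell^2}{(4\ell-\rho)(4\ell+\rho)}\qquad\text{and}\qquad\frac{4\rho\ell(4\ell+\rho)}{(\rho-1)(4\ell-\rho)},$$
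and their quotient is $\gamma_1$. The case of positive definite $B$ follows by taking $B$ to be a small multiple of $I$, by the convergence noted in the proof of Lemma \ref{lSum}.

For Theorem \ref{tPrior}, let $B=I$, $1<\rho<4/3$ and $v^*=1/\rho$, so that all ratios initially equal $\rho$. Reset one direction. Then repeatedly exchange it with an unused direction, for which $h=\rho$, and reset it again. In each repetition, the competitor uses $4\rho c$ subjects and $\sigma$ uses $4w$. By \eqref{eExchange}, $\rho c/w\to4(\rho-1)/\rho<1$ as $\epsilon\to0$. For small $\epsilon$ and sufficiently many repetitions, the competitor is thus smaller than $\sigma$, and $\eff_2(\sigma)\leq1/\rho$. Let $\rho\to4/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tBack}]
Write $M_k=M_k(\zeta)$. At the minimum of \eqref{eBack}, the derivative in $w$ is non-negative, which means that $x_k^TM_k^{-1}x_k\leq1$. Hence $V(\zeta)\leq1$.

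We next show that, for positive definite $M,S$ and $D\succeq0$,
\begin{equation}\label{eDet}
K(M,S+D)-K(M,S)\leq\log\det(I+M^{-1}D/e).
\end{equation}
After a change of basis, $S=I$ and $D$ is diagonal, with entries $d_i$. By the convexity of the exponential and $be^{-b}\leq1/e$, the exponential of the left side is
$$\prod_i(1+d_i)\exp\Big(-\frac{M_{ii}d_i}{1+d_i}\Big)\leq\prod_i\big(1+d_ie^{-M_{ii}}\big)\leq\prod_i\Big(1+\frac{d_i}{eM_{ii}}\Big).$$
For an index set $A$, the principal submatrices satisfy $(M^{-1})_A\succeq(M_A)^{-1}$, so Hadamard's inequality gives $\det (M^{-1})_A\geq\prod_{i\in A}M_{ii}^{-1}$. Expanding $\det(I+M^{-1}D/e)$ in principal minors now proves \eqref{eDet}.

Let $\xi$ satisfy $V(\xi)\leq1/3$. As before, we may assume that its stage $k$ is a single cohort $a^*$ of size $m^*_k$, and we put $S_k=M_k(\xi)$. Let $(w,a)$ be the choice of $\zeta$ in stage $k$, and let $m=\sum_ia_i$. Since $x_i^TS_k^{-1}x_i\leq1/3$ for $i\leq k$ and $C(a)\preceq\sum_ia_ix_ix_i^T$,
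\begin{align*}
\frac{4w+m}6+K(M_k,S_k)-K(M_{k-1},S_k)
&\leq w+\frac m2-\log\det(M_{k-1}^{-1}M_k)\\
&\leq\frac{m_k^*}{2e}-\log\det\big(I+M_{k-1}^{-1}C(a^*)/e\big).
\end{align*}
The second inequality compares the minimizer of \eqref{eBack} with the choice $(0,a^*/e)$. Add \eqref{eDet} for $M_{k-1}$, $S_{k-1}$ and $D=C(a^*)$, and sum over $k$. This gives $N(\zeta)\leq3N(\xi)/e$.

Finally, if a design $\xi$ has $V(\xi)<e/9$, apply this inequality to $\lambda\xi$ with $\lambda=3V(\xi)<1$. We obtain $N(\zeta)\leq9V(\xi)N(\xi)/e<N(\xi)$. Therefore $\eff(\zeta)\geq e/9$.
\end{proof}

\end{document}
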